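# Combining Pattern and Distinguishable Languages in One Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kasprzik and Kötzing showed that the non-erasing pattern languages lie in a String Extension Class, and that so does each class of function distinguishable languages. We determine how far these two results can be combined, over finite alphabets with at least two letters. For every distinguishing function, the distinguishable languages and the languages of the patterns with at most $r$ occurrences of each variable lie in a common String Extension Class iff $r\le 3$. The single pattern $xxaxx$ already defeats every strongly monotone learner, although the union with all pattern languages is learnable in the limit. The pattern $x^n$ can be added to the $0$-reversible languages iff the free Burnside group of exponent $n$ on the alphabet is finite. Whether a given pattern can be added to them is undecidable. When it can, the number of examples that a strongly monotone learner needs may be non-elementary in the length of the pattern.

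## 1 Introduction

Our setting is Gold's model of learning from positive data [Gol67]. A learner reads a *text* for a language $L$, that is, an enumeration of $L$, possibly with pauses, and outputs a conjecture after each step. It *TxtEx-learns* $L$ iff, on every text for $L$, its conjectures converge to one description of $L$. It is *strongly monotone* iff each conjectured language contains the previous one.

Building on work of Heinz, Kasprzik and Kötzing [KK10] studied learners that map each word into a semi-lattice and conjecture the supremum of what they have seen (see also [HKK12]). The classes learned in this way are called String Extension Classes (SECs). Their two principal examples are of very different kinds. Angluin's pattern languages [Ang80] are contained in an SEC [KK10, Theorem 8]. Each of Fernau's classes of distinguishable regular languages [Fer03], among them the reversible languages [Ang82], is an SEC [KK10, Theorem 9].

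We ask whether one SEC can cover both examples. The answer depends on which groups a pattern forces to be finite.

Section 2 reduces the question to the finiteness of an automaton folded from the pattern language. Section 3 finds permutation groups in this automaton. The pattern gives an equation in these groups, but only at one point and only for positive words. Section 4 shows how to work with such equations.

Section 5 contains the main results. Theorem 15 shows that every pattern in which some variable occurs once, twice or three times can be added to any class of distinguishable languages, while $xxaxx$ can be added to none. Theorem 16 relates terminal-free patterns to the Burnside problem. Corollary 17 gives lower bounds on the number of examples: a strongly monotone learner for the $0$-reversible languages needs more than $10^{20}$ examples to learn $x^6$, on every text. Theorem 18 is the undecidability result. Section 6 shows that the full union is TxtEx-learnable, so these limits are due to the type of learner.

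The closest earlier work concerns regular targets. Kobayashi and Yokomori [KY97] showed that the learner for reversible languages converges on every regular language, and Fernau [Fer03] extended this to distinguishable languages. We need to understand this convergence on pattern languages, which are usually not regular. The tools of Section 2 are standard: characteristic sets [Ang82, ZLK95] and folding [Ang82, Sta83, Fer03]. To our knowledge, Lemmas 13 and 14 and the results of Sections 5 and 6 are new.

## 2 Definitions and Basic Properties

Throughout, $\Sigma$ is a finite alphabet with $q\ge2$ letters, among them $a$ and $b$, and $F$ is the free group on $\Sigma$. All actions are on the right. The stabilizer of a point $\omega$ in a group $K$ is $K_\omega$, and $K^n$ is the subgroup generated by the $n$-th powers.

We use the following classical facts.

- Subgroups of finite index in finitely generated groups are finitely generated. A subgroup of index $i$ in $F$ is free of rank $1+(q-1)i$ (Schreier).
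- Finitely generated groups of exponent $1,2,3,4$ or $6$ are finite [Bur02, San40, Hal58].
- The free Burnside group $B(q,n)=F/F^n$ is infinite for odd $n\ge665$ [Adi79], and $|B(2,6)|=2^{28}3^{25}$ [Hal58].

**Definition 1** ([KK10]). A *String Extension Space* $(V,f)$ consists of an upper semi-lattice $V$ and a map $f:\Sigma^*\to V$, such that $f$ and $\sqcup$ are computable and every element of $V$ is the supremum of finitely many values of $f$. We assume that $V$ has a least element, which can always be adjoined. The languages $L_f(v)=\{w\mid f(w)\sqsubseteq v\}$, $v\in V$, form an *SEC*.

The learner that conjectures $\bigsqcup_{w\in D}f(w)$ after seeing the set $D$ TxtEx-learns this class and is strongly monotone [KK10, Theorem 6].

**Definition 2.** A *pattern* $\pi$ is a non-empty word of letters and variables, taken up to renaming of variables. It is *terminal-free* iff it contains no letter. The language $L(\pi)$ consists of all words obtained by substituting non-empty words for the variables. For $D\subseteq\Sigma^*$ we let
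$$\mathrm{pat}(D)=\{\pi\mid D\subseteq L(\pi)\},\qquad C_{\rm pat}(D)=\bigcap_{\pi\in\mathrm{pat}(D)}L(\pi).$$

For $D\neq\emptyset$ the set $\mathrm{pat}(D)$ is finite, and for finite $D$ it is computable.

**Definition 3** ([Fer03]). A *distinguishing function* is a map $d$ from $\Sigma^*$ onto a finite set $Z$ such that $d(u)=d(v)$ implies $d(uw)=d(vw)$. Thus words act on $Z$.

A *$d$-automaton* is a deterministic automaton, possibly partial and possibly infinite, whose states carry labels in $Z$ such that

(i) the initial state $\iota$ has label $d(\varepsilon)$, and transitions change labels according to the action on $Z$;

(ii) two states with the same label are equal if both are final, or if some letter takes both to the same state.

$\mathrm{DL}_d$ is the class of languages accepted by finite $d$-automata. For constant $d$ we speak of *reversible* automata and obtain the class $\mathrm{REV}$ of $0$-reversible languages.

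By (ii), every word acts injectively on the states of any one label. The product of a reversible automaton with $Z$ is a $d$-automaton, so $\mathrm{REV}\subseteq\mathrm{DL}_d$ for all $d$.

A finite set $D\subseteq L$ is *characteristic* for $L$ with respect to a class $\mathcal L$ iff every member of $\mathcal L$ that contains $D$ contains $L$.

**Lemma 4.** Let $h$ be a strongly monotone learner for $\mathcal L$, not necessarily computable. If $h$ conjectures $L$ on a sequence with content $D\subseteq L$, then $D$ is characteristic for $L$ with respect to $\mathcal L$.

*Proof.* If $D\subseteq L'\in\mathcal L$, the sequence extends to a text for $L'$. On that text $h$ later conjectures $L'$, so $L\subseteq L'$. ∎

**Definition 5.** For a language $L$, let $\sim$ be the least equivalence relation on the prefixes of words of $L$ that obeys the following rules.

- If $u,v\in L$ and $d(u)=d(v)$, then $u\sim v$.
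- If $u\sim v$, $c\in\Sigma$, and $uc,vc$ are prefixes, then $uc\sim vc$.
- If $uc\sim vc$, $c\in\Sigma$, and $d(u)=d(v)$, then $u\sim v$.

The *folded automaton* $A_d(L)$ has the classes $[u]$ as states, transitions $[u]\xrightarrow{c}[uc]$, initial state $[\varepsilon]$, and final states $[u]$ for $u\in L$. Its language is $C_d(L)$. We set $C_d(\emptyset)=\emptyset$, and we drop the subscript for constant $d$.

Equivalent words have the same $d$-value, and the rules make $A_d(L)$ a $d$-automaton with $L\subseteq C_d(L)$. A *homomorphism* of automata is a map of states that preserves the initial state, final states and transitions.

**Lemma 6.** For every language $L$ we have the following.

(i) $A_d(L)$ has a homomorphism to every $d$-automaton that accepts all words of $L$.

(ii) Every finite subautomaton of $A_d(L)$ has a homomorphism to $A_d(D)$ for some finite $D\subseteq L$.

(iii) $A_d(L)$ is finite iff $L$ has a characteristic set with respect to $\mathrm{DL}_d$.

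(iv) If $L\in\mathrm{DL}_d$, then $A_d(L)$ is finite.

*Proof.*

(i) The relation of leading to the same state of the given automaton obeys the three rules, so it contains $\sim$.

(ii) Choose a representative of each state, taking $\varepsilon$ for the initial one. Choose a witnessing word for each transition and each final state. The equivalences between witnesses and representatives have finite derivations, which remain valid for a large enough finite $D\subseteq L$.

(iii) By (i), for finite $D$ the language $C_d(D)$ is the least member of $\mathrm{DL}_d$ containing $D$. So a finite $D\subseteq L$ is characteristic iff $L\subseteq C_d(D)$. If $A_d(L)$ is finite, (ii) gives such a $D$. Conversely, for such a $D$, (i) gives homomorphisms $A_d(L)\to A_d(D)\to A_d(L)$. All states are reachable, so the composition is the identity and $A_d(L)$ is finite.

(iv) Let the prefixes $u,v$ lead to the same state of a finite $d$-automaton for $L$. Then $d(u)=d(v)$ and $uw,vw\in L$ for some $w$. The first and third rules give $u\sim v$. ∎

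**Theorem 7.** Let $\Pi$ be a set of patterns and $\mathcal L=\mathrm{DL}_d\cup\{L(\pi)\mid\pi\in\Pi\}$. The following are equivalent.

(i) $\mathcal L$ is contained in an SEC.

(ii) Some strongly monotone learner, not necessarily computable, TxtEx-learns $\mathcal L$.

(iii) $A_d(L(\pi))$ is finite for every $\pi\in\Pi$.

*Proof.* We noted above that (i) implies (ii). Lemmas 4 and 6(iii) show that (ii) implies (iii).

Assume (iii). We pair the two lattices of [KK10]. For finite $D$ let $g(D)=(C_d(D),\mathrm{pat}(D))$, with the first component coded by its minimal automaton. Let $V$ be the range of $g$, ordered by $\subseteq$ in the first component and $\supseteq$ in the second, and let $f(w)=g(\{w\})$. Then
$$g(D)\sqsubseteq g(D')\iff D\subseteq C_d(D')\cap C_{\rm pat}(D').$$
Hence $g(D)\sqcup g(D')=g(D\cup D')$, which can be computed by searching for preimages under $g$. So $(V,f)$ is a String Extension Space, and $L_f(g(D))=C_d(D)\cap C_{\rm pat}(D)$.

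Let $L\in\mathcal L$. By Lemma 6 there is a finite $D\subseteq L$ with $L\subseteq C_d(D)$. Enlarge it so that $\mathrm{pat}(D)=\mathrm{pat}(L)$. Both $C_d(D)$ and $C_{\rm pat}(D)$ now contain $L$, and one of them equals $L$. Thus $L_f(g(D))=L$. ∎

**Definition 8.** A pattern $\pi$ is *compatible* with $\mathrm{DL}_d$ iff $\mathrm{DL}_d\cup\{L(\pi)\}$ is contained in an SEC.

By Theorem 7, this holds iff $A_d(L(\pi))$ is finite, and a single SEC accommodates all patterns compatible with $\mathrm{DL}_d$. Patterns without variables are always compatible.

## 3 From Patterns to Groups

**Definition 9.** Let a group $K$ act on a set $\Omega$. A subsemigroup $S\subseteq K$ is *ample* in $K$ iff it generates $K$ as a group and $\omega S=\omega K$ for all $\omega\in\Omega$.

Fix $d$. Choose a word $e$ for which $I=Ze$ has least cardinality, taking $e=\varepsilon$ if $d$ is constant. Let $P=\Sigma^+e$. By minimality, every word is injective on every set $Iw$, and every word of $P$ permutes $I$. Thus, in a $d$-automaton,

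$$\text{every word is injective on the states whose labels lie in a given set } Iw. \tag{1}$$

Fix a pattern $\pi=c_0x_{i_1}c_1\cdots x_{i_m}c_m$ with $m\ge1$, $c_j\in\Sigma^*$ and variables $x_1,\dots,x_k$. In $A_d(L(\pi))$ let $R=\iota c_0\Sigma^*$. Every word of $c_0\Sigma^*$ is a prefix of a word of $L(\pi)$, so all transitions are defined on $R$. At most $|c_0|$ states lie outside $R$.

For $u\in P$ put
$$p_u=\iota c_0u,\qquad \Omega_u=p_uP,\qquad \rho_u(y_1,\dots,y_k)=y_{i_1}(c_1u)y_{i_2}\cdots(c_{m-1}u)y_{i_m}.$$
Substituting $uy_i$ for $x_i$ shows that $p_u\rho_u(y_1,\dots,y_k)c_m$ is final. By Definition 3(ii),

$$\text{two states of the form } p_u\rho_u(y_1,\dots,y_k),\ y_i\in P,\text{ are equal if their labels are.} \tag{2}$$

**Lemma 10.** We have the following.

(i) For $u\in P$, the set $\Omega_u$ contains $p_u$, and the words of $P$ permute it. They generate a transitive, finitely generated group $G$ in which $P$ is ample.

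(ii) $G$ has a normal subgroup $K$ of finite index such that, for $y_i\in P$, the state $p_u\rho_u(y_1,\dots,y_k)$ depends only on the cosets $Ky_i$.

(iii) If $\Omega_u$ is finite for all $u\in P$, then $A_d(L(\pi))$ is finite.

*Proof.*

(i) Write $p=p_u$ and $\rho(y)=\rho_u(y,\dots,y)$, and let $N=2\cdot|I|!$. For $w\in P$ the word $w^N$ fixes $I$ pointwise. By (2), the state $t=p\rho(w^N)$ does not depend on $w$. Let $v=\rho(u^N)\in P$, so that $t=pv$.

For each $w\in P$, the word $\rho((vw)^N)$ has the form $vwsw$ with $s\in P$. Hence $t=twsw$. Putting $\Omega=tP$, we obtain $\omega P=\Omega$ for all $\omega\in\Omega$, and $t\in\Omega w$ for all $w\in P$.

Let $\omega\in\Omega\cup\{p\}$ and $w\in P$. Choose $w'\in P$ with $\omega w'=t$. Since $t\in\Omega ww'$, (1) gives $\omega\in\Omega w$. So $w$ permutes $\Omega$ and $p\in\Omega$. It follows that $\Omega=\Omega_u$ and that $P$ is ample in $G$.

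For $w\in\Sigma^*$ let $\gamma(w)\in G$ be the permutation induced by $wu$. Suppose $Iw=Iw'$ and $\omega\gamma(w)=\omega'\gamma(w')$. By (1), $\omega w=\omega'w'$, so $\omega\gamma(wc)=\omega'\gamma(w'c)$ for every letter $c$. Thus $\gamma(w)^{-1}\gamma(wc)$ depends only on $Iw$ and $c$. These finitely many elements and $\gamma(\varepsilon)$ generate all $\gamma(w)$. They generate $G$, because $w\in P$ acts as $\gamma(w)\gamma(\varepsilon)^{-1}$.

(ii) $G$ permutes the finitely many labels occurring in $\Omega_u$. Let $K$ be the kernel of this action and apply (2).

(iii) Every word acts at most $|Z|$-to-one on $R$. The word $u$ maps $p_u\Sigma^*$ into $\Omega_u$, so $p_u\Sigma^*$ is finite. This set contains a final state, and every state of $R$ leads to some $p_u$.

Let $R_0$ be the union of the finite sets of the form $t\Sigma^*$ with $t\in R$ final. There are at most $|Z|$ final states, so $R_0$ is finite. It is closed under transitions and reachable from every state of $R$. Treating one state after another, we can send any finite subset of $R$ into $R_0$ by a single word. Hence $|R|\le|Z|\,|R_0|$. ∎

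**Corollary 11.** Let $\pi$ begin with a variable.

(i) The letters permute the states of $A(L(\pi))$. The resulting action of $F$ is transitive, and $\Sigma^+$ is ample in $F$.

(ii) If a homomorphism $\theta$ from $F$ onto an infinite group is constant on $L(\pi)$, then $\pi$ is compatible with no $\mathrm{DL}_d$.

*Proof.*

(i) Here $P=\Sigma^+$ and $\iota u\in\Omega_u=\Omega_uu$. By (1), $\iota\in\Omega_u$, so $\Omega_u$ contains all states.

(ii) The Cayley graph of $\theta(F)$, with initial state $1$ and the constant value as final state, is a reversible automaton accepting all words of $L(\pi)$. The homomorphism of Lemma 6(i) commutes with the action of $F$, so it is onto. Thus $A(L(\pi))$ is infinite, and $\pi$ is not compatible with $\mathrm{REV}\subseteq\mathrm{DL}_d$. ∎

## 4 Equations on Ample Semigroups

**Lemma 12.** Let $S$ be ample in $K$.

(i) $S^{-1}$, the conjugates of $S$, and the sets $\alpha S\beta$ with $\alpha,\beta\in S\cup\{1\}$ are ample in $K$.

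(ii) $S\cap K_\omega$ generates $K_\omega$, for every point $\omega$.

(iii) If $M$ is a normal subgroup of finite index in $K$, then $S\cap M$ is ample in $M$.

*Proof.* In (i), only the claim that $\alpha S\beta$ generates $K$ is not immediate. It follows from $(\alpha ss'\beta)(\alpha s'\beta)^{-1}=\alpha s\alpha^{-1}$.

Next let $H$ be $K_\omega$ or $M$. In both cases $S$ takes any right coset of $H$ to any other. For $M$, this is because a subsemigroup of a finite group is a subgroup. We use Schreier's argument to show that $H_0=\langle S\cap H\rangle$ equals $H$.

Suppose $s,s'\in S$ and $Hs=Hs'$. Choose $r\in S$ with $sr\in H$. Then $s'r\in H$ as well, so $H_0s=H_0s'$. Now, given $s,g\in S$, choose $s'\in S$ with $Hs'g=Hs$. It follows that $H_0sg^{-1}=H_0s'$. So $H_0S$ is closed under right multiplication by $S$ and $S^{-1}$. Hence $H_0S=K$ and $H_0=H$.

It remains to compare orbits in (iii). Let $y\in S\cap M$, let $\omega$ be a point, and choose $y'\in S$ with $\omega yy'=\omega$. The element $y'(yy')^{|K/M|-1}$ lies in $S\cap M$ and takes $\omega y$ to $\omega$. So reachability under $S\cap M$ is an equivalence relation, and its classes are the orbits of $\langle S\cap M\rangle=M$. ∎

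For a terminal-free pattern $\pi$ and a group $K$, let $\pi(K)$ be the subgroup generated by the values of $\pi$ in $K$. It is normal in $K$.

**Lemma 13.** Let $S$ be ample in $K$, let $o$ be a point, and let $\pi$ be terminal-free. If $o\,\pi(y_1,\dots,y_k)$ is the same point for all $y_1,\dots,y_k\in S$, then $\pi(K)\subseteq K_o$.

*Proof.* Let $n=|\pi|$. For $y\in S$ the common point is $oy^n=oy^{2n}$, so it is $o$.

Let $\bar S$ consist of those $g\in K$ that agree, on each finite subset of $oK$, with some element of $S$. This is a semigroup containing $S$. We show that it contains $y^{-1}$ for every $y\in S$.

Let $\omega_1,\dots,\omega_l\in oK$. Choose successively $s_1,\dots,s_l\in S$ with $os_i\cdots s_1=\omega_iy^{-1}$, and put $z=ys_l\cdots s_1$. For each $i$, write $z=z'z''$ with $z''=s_i\cdots s_1$. Since $z''z'\in S$,
$$\omega_iy^{-1}z^n=oz''(z'z'')^n=o(z''z')^nz''=oz''=\omega_iy^{-1}.$$
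So $y^{-1}z^n\in S$ agrees with $y^{-1}$ on all $\omega_i$.

Thus $\bar S=K$. The point $o\,\pi(g_1,\dots,g_k)$ depends only on the values of the $g_i$ at finitely many points of $oK$. Hence it equals $o$ for all $g_i\in K$. ∎

This proof rotates a power cyclically. That is not possible when different constants separate the occurrences of a variable, so three occurrences need another argument.

**Lemma 14.** Let $P$ be ample in a finitely generated group $G$, and let $K$ be a normal subgroup of finite index. Let $p$ be a point and $u,v\in P$. If, for $x\in P$, the point $p\,xuxvx$ depends only on the coset $Kx$, then the orbit $pG$ is finite.

*Proof.* Put $o=pu^{-1}$, $c=vu^{-1}$, $H=K_o$ and $\varphi(g)=cgc^{-1}$. We must show that $H$ has finite index in $K$. Substituting $y=ux$, the hypothesis becomes:

$$\text{for } y\in uP,\text{ the point } o\,y^2cy \text{ depends only on } Ky. \tag{3}$$

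We use Lemma 12 throughout.

*Step 1: an equation modulo $H$.* The semigroup $Y=uP\cap K$ is ample in $K$. Let $t$ be the value of (3) on $Y$, and choose $y\in Y$ fixing $t$. Applying (3) to $y$ and $y^2$ gives $oy^2c=t=oy^4c$. So $oy^2=o$ and $t=oc$. Therefore

$$y^2\varphi(y)\in H\qquad\text{for all } y\in Y. \tag{4}$$

As $Y\cap H$ generates $H$, it follows that $\varphi(H)\subseteq H$.

*Step 2: eliminating $c$.* We find a semigroup $S$, ample in $K$, such that for all $y,z\in S$

$$yH=zH\ \Rightarrow\ Hy^2=Hz^2, \tag{5}$$
$$Hy=Hz\ \Rightarrow\ y^2H=z^2H. \tag{6}$$

Implication (5) holds on $Y$. Indeed, $yH=zH$ implies $\varphi(y)H=\varphi(z)H$, and $Hy^2=H\varphi(y)^{-1}$ by (4).

For (6), consider $Y'=uPc\cap K=u(Pv)u^{-1}\cap K$, which is ample in $K$. Applying (3) to $yc^{-1}$ shows that $t'=oyc^{-1}y^2$ is the same for all $y\in Y'$. Taking $y\in Y'\cap H$ and its square gives $t'=oc^{-1}y^2=oc^{-1}y^4$, so $t'=oc^{-1}$.

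If now $y,z\in Y'$ and $oy=oz$, then $t'y^{-2}=t'z^{-2}$. So $y^{-2}z^2\in K_{t'}=\varphi(H)\subseteq H$, and (6) holds on $Y'$.

Choose $s\in P$ with $us\in H$. Property (6) is preserved under conjugation by elements of $H$. So it holds on $(us)^{-1}Y'(us)=s^{-1}Pvs\cap K$, which contains $Pvs\cap K$. We take $S=uPvs\cap K$.

*Step 3: cubes normalize $H$.* Let $g,y\in S$ with $gy\in H$, and put $m=ygyyg$, so that $(ygy)^2=my$.

Since $ygyH=yH$, (5) gives $Hmy=Hy^2$, that is, $Hm=Hy$.

Hence $Hmgy=Hygy$, and (6) gives $mgymH=myH$, that is, $gymH=yH$.

Now apply (5) again, and use $ygym=myyg$:
$$Hy^2=H(gym)^2=Hm\,gym=Hy\,gym=Hm\,yyg=Hy^3g.$$
Multiplying by $y$ shows that $y^3(gy)y^{-3}\in H$.

For fixed $y$, the elements $gy$ considered here form the set $Sy\cap H$, which generates $H$. Thus $y^3Hy^{-3}\subseteq H$. Inversion interchanges (5) and (6), so the same argument applies to $S^{-1}$ and gives $y^{-3}Hy^3\subseteq H$.

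So the normalizer of $H$ in $K$ contains $y^3$ for all $y\in S$. As the normalizer contains $H$, the semigroup $S$ is also ample for the action of $K$ on its right cosets. By Lemma 13, $M=K^3$ normalizes $H$.

*Step 4: finiteness.* The group $K/M$ is finitely generated of exponent $3$, hence finite. So $M$ is finitely generated, and so is $Q=M/(M\cap H)$. Since $\varphi(M)=M$ and $\varphi(H)\subseteq H$, the map $\varphi$ induces a surjective endomorphism of $Q$. The semigroup $Y\cap M$ is ample in $M$, so it maps onto $Q$. By (4), the endomorphism is $g\mapsto g^{-2}$.

The rest is a standard calculation with power endomorphisms. Every element of $Q$ is a square, and $(gh)^2=h^2g^2$ for all $g,h\in Q$. Therefore
$$g^3h^3=g(hg)^2h=gh(gh)^2=gh^3g^2,$$
so cubes are central. The subgroup $Q^3$ is thus abelian. It has finite index, so it is finitely generated. As $g\mapsto g^{-2}$ maps it onto itself, it is finite. Hence $Q$ is finite, and $H$ has finite index in $K$. ∎

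## 5 Compatible and Incompatible Patterns

We can now locate the point up to which the two examples of [KK10] can be combined.

**Theorem 15.** Let $d$ be any distinguishing function.

(i) There is an SEC containing $\mathrm{DL}_d$ and the language of every pattern that has no variable, or has a variable occurring once, twice or three times.

(ii) No strongly monotone learner, computable or not, learns $\mathrm{DL}_d\cup\{L(xxaxx)\}$.

In particular, $\mathrm{DL}_d$ and the languages of the patterns with at most $r$ occurrences of each variable lie in a common SEC iff $r\le3$.

*Proof.*

(i) Let $x_1$ occur once, twice or three times in $\pi$. By Theorem 7 and Lemma 10(iii), it suffices to show that each $\Omega_u$ is finite.

In Lemma 10(ii), set $y_1=x$ and fix $y_2=\dots=y_k=u$. Absorb everything before the first $x$ into the starting point, and cancel everything after the last $x$. We obtain $p\in\Omega_u$ and $u_1,u_2\in P$ such that
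$$px,\qquad p\,xu_1x\qquad\text{or}\qquad p\,xu_1xu_2x,$$
respectively, depends only on $Kx$ for $x\in P$.

In the first case, Lemma 13 with $S=P\cap K$ shows that $K$ fixes $p$. In the second, Lemma 13 with $S=u_1P\cap K$ shows that $K^2$ fixes $pu_1^{-1}$. Both $K$ and $K^2$ have finite index in the transitive group $G$, so $\Omega_u$ is finite. The third case is Lemma 14.

(ii) Let $\theta$ map $a$ to the reflection $i\mapsto-i$ of $\mathbb Z$, and every other letter to $i\mapsto1-i$. The image of $F$ is the infinite dihedral group. For every word $w$, the map $\theta(ww)$ is a translation, so $\theta(wwaww)=\theta(a)$. Apply Corollary 11(ii) and Theorem 7. ∎

For terminal-free $\pi$, let $B_\pi=F/\pi(F)$. This is the largest $q$-generated group satisfying the law $\pi=1$.

**Theorem 16.** Let $\pi$ be terminal-free.

(i) $A(L(\pi))$ is the Cayley graph of $B_\pi$. So $\pi$ is compatible with $\mathrm{REV}$ iff $B_\pi$ is finite.

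(ii) If every finitely generated group satisfying $\pi=1$ is finite, then $\pi$ is compatible with every $\mathrm{DL}_d$.

(iii) If $B_\pi$ is finite, every characteristic set for $L(\pi)$ with respect to $\mathrm{REV}$ has at least $(q-1)|B_\pi|+2$ elements.

*Proof.*

(i) The automaton has just one final state. By Corollary 11(i) and Lemma 13, $\pi(F)\subseteq F_\iota$, and the final state is $\iota$. The Cayley graph of $B_\pi$, with $1$ initial and final, accepts all words of $L(\pi)$. So Lemma 6(i) gives $F_\iota\subseteq\pi(F)$.

(ii) In Lemma 10, put $o=p_uu^{-1}$ and $S=uP\cap K$. Since $p_u\rho_u(y_1,\dots,y_k)=o\,\pi(uy_1,\dots,uy_k)$, Lemma 13 applies and shows that $\pi(K)$ fixes $o$. By assumption $K/\pi(K)$ is finite. So each $\Omega_u$ is finite, and Lemma 10(iii) applies.

(iii) Let $D$ be characteristic. It is non-empty, so fix $w_0\in D$ and let $H=\langle ww_0^{-1}\mid w\in D\rangle\subseteq\pi(F)$. The right cosets of $H$ form a reversible automaton with initial state $H$ and final state $Hw_0$. It accepts all words of $D$, hence all words of $C(D)\supseteq L(\pi)$. By (i) and Lemma 6(i), $\pi(F)\subseteq H$. So $\pi(F)$ is generated by $|D|-1$ elements, while its rank is $1+(q-1)|B_\pi|$. ∎

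Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$.

**Corollary 17.** Let $h$ be any strongly monotone learner for $\mathrm{REV}$.

(i) The pattern $x^n$ is compatible with $\mathrm{REV}$ iff $B(q,n)$ is finite. It is compatible with every $\mathrm{DL}_d$ for $n\in\{1,2,3,4,6\}$, and with none for odd $n\ge665$.

(ii) On no text for $L(x^6)$ is $h$ correct before it has seen $2^{28}3^{25}+2$ distinct words.

(iii) For each $j$ there is a pattern $\tau_j$ of length $4^j$, compatible with every $\mathrm{DL}_d$, such that on no text for $L(\tau_j)$ is $h$ correct before it has seen $\mathrm{tow}(j)$ distinct words.

*Proof.* Items (i) and (ii) follow from Theorem 16, Lemma 4 and the facts listed in Section 2.

For (iii), let $\tau_0=x$ and $\tau_{j+1}=(\tau_j\tau_j')^2$, where $\tau_j'$ is a copy of $\tau_j$ with fresh variables. In any group $G$ we have $\tau_{j+1}(G)\subseteq\tau_j(G)^2$. Modulo $\tau_{j+1}(G)$, any two values $g,g'$ of $\tau_j$ satisfy $g^2=(gg')^2=1$, because $1$ is a value. So the values generate an abelian group of exponent $2$, and $\tau_{j+1}(G)=\tau_j(G)^2$.

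By induction, $\tau_j(G)$ has finite index whenever $G$ is finitely generated, so Theorem 16(ii) applies. For $b_j=|B_{\tau_j}|$, Schreier's formula gives $b_0=1$ and $b_{j+1}=b_j\,2^{1+(q-1)b_j}$. Thus $b_j\ge\mathrm{tow}(j)$, and Theorem 16(iii) and Lemma 4 finish the proof. ∎

Since $x^4$ is compatible, $xxaxx$ is a shortest incompatible pattern, for every $d$.

The bounds (ii) and (iii) also apply to the equivalence query algorithm of [KK10, Theorem 19], in any SEC containing $\mathrm{REV}$ and the target. They hold for every teacher, because the counterexamples received must form a characteristic set.

By comparison, the pattern lattice alone learns $L(x^6)$ from at most $280$ well-chosen examples. After $a^6$ and $b^6$, only terminal-free patterns of length at most $6$ remain. There are $278$ of these, and each one that does not cover $L(x^6)$ is removed by one further example.

**Theorem 18.** For every finite alphabet with at least two letters, it is undecidable whether a given pattern is compatible with $\mathrm{REV}$. This holds even for patterns with a suitable fixed number of variable occurrences.

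We need a version of the Adian–Rabin theorem for groups of exponent $n$. Coulon and Gruber [CG19] proved such a theorem. To keep the number of generators equal to $q$, we derive our version by the inseparability argument of Miller [Mil81]. We use two known theorems, valid for all sufficiently large odd $n$. Here "exponent $n$" means that the law $x^n=1$ holds.

- **(A)** [Ols19, Corollary 1.2 and its proof.] Let a group be given by generators $g_1,g_2,\dots$, the law $x^n=1$ and a computably enumerable set of relations. Then it embeds in a group given by two generators, this law and finitely many relations. Words for the images of the $g_i$ are computable.
- **(B)** [Obraztsov; see Ols91, Theorem 35.1.] Every countable group of exponent $n$ embeds in an infinite, simple, two-generated group of exponent $n$.

*Proof.* Fix such an $n$, and fix disjoint, computably inseparable, computably enumerable sets $X_0,X_1$. Consider the group of exponent $n$ with generators $z,g_1,g_2,\dots$ and relations $g_i=1$ for $i\in X_0$ and $g_i=z$ for $i\in X_1$. Mapping it onto $\mathbb Z/n$ shows that $z\ne1$. Embed it in a group $E$ by (A), embed $E$ in a group $T$ by (B), and fix a surjection $\theta:F\to T$.

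Choose words over $\Sigma$ for the two generators of $E$. This yields a word for $z$ and, computably, words for the $g_i$. Let $T_i$ be the group of exponent $n$ generated by $\Sigma$ with the following relators:

- the finitely many relators of $E$;
- for each letter, a relator valid in $T$ that expresses it as a product of conjugates of $z^{\pm1}$, which exists since $T$ is simple;
- the word $g_i$.

Using the law, write these as positive words $r_1,\dots,r_l$. The number $l$ does not depend on $i$. Put
$$\pi_i=x_0^n\,(x_1r_1x_1^{n-1})\cdots(x_lr_lx_l^{n-1}).$$

If $i\in X_0$, then $\theta$ maps every $r_j$ to $1$, and hence all of $L(\pi_i)$ to $1$. By Corollary 11(ii), $\pi_i$ is not compatible with $\mathrm{REV}$.

If $i\in X_1$, then $z=g_i=1$ in $T_i$, so $T_i$ is trivial. Let $G$ be the transitive permutation group induced by $F$ on $A(L(\pi_i))$. Varying only $x_0$ shows that $\iota w^n$ is the same for all $w\in\Sigma^+$. By Lemma 13, the normal subgroup $G^n$ fixes $\iota$, so $G$ has exponent $n$. In particular, every element of $G$ is induced by a word in $\Sigma^+$.

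Now vary only $x_j$, with the other variables set to words inducing $1$. For $o=\iota r_1\cdots r_{j-1}$ we get $o\,gr_jg^{-1}=o\,r_j$ for all $g\in G$. The commutators $gr_jg^{-1}r_j^{-1}$, $g\in G$, generate a normal subgroup. It fixes $o$, so it is trivial, and $r_j$ is central.

The group $G/\langle r_1,\dots,r_l\rangle$ is a quotient of $T_i$, hence trivial. So $G$ is abelian, finitely generated and of exponent $n$. Thus $G$ is finite, and $\pi_i$ is compatible with $\mathrm{REV}$.

A decision procedure for compatibility would therefore separate $X_0$ from $X_1$. ∎

## 6 Learning Without Lattices

A union of two learnable classes need not be learnable at all [Gol67]. That is not the reason for the failure in Theorem 15.

**Theorem 19.** For every $d$, the union of $\mathrm{DL}_d$ and the class of all pattern languages is TxtEx-learnable by a computable learner.

*Proof.* We first show that, if $\pi$ is not compatible with $\mathrm{DL}_d$, then $C_d(D)\not\subseteq L(\pi)$ for some finite $D\subseteq L(\pi)$.

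By Theorem 15, $\pi$ has variables, and each occurs at least twice. By Lemma 10(i), some state of $A_d(L(\pi))$ has loops $v_a$ and $v_b$ beginning with $a$ and $b$, respectively. The blocks $\alpha=v_av_b$ and $\beta=v_bv_a$ are distinct and of equal length. By Lemma 6(ii), there are words $w_1,w_2$ and a finite $D\subseteq L(\pi)$ with $w_1\{\alpha,\beta\}^*w_2\subseteq C_d(D)$.

The $2^j$ words in $w_1\{\alpha,\beta\}^jw_2$ have a common length $\ell=O(j)$. Any of them that lies in $L(\pi)$ contains two disjoint equal factors of length $\lceil\ell/|\pi|\rceil$. Fix the positions of these factors. The second one covers at least $j/|\pi|-O(1)$ whole blocks, and these are determined by the other blocks. So at most $\ell^2\,2^{j-j/|\pi|+O(1)}$ of the words lie in $L(\pi)$. For large $j$ this is less than $2^j$, which proves the claim.

The learner works as follows. Let $D$ be the set of words seen in the first $s$ steps. It conjectures $C_d(D)$ if all words of $C_d(D)$ of length at most $s$ lie in $C_{\rm pat}(D)$, and it conjectures $C_{\rm pat}(D)$ otherwise. These languages are coded by the minimal automaton and by $\mathrm{pat}(D)$, respectively.

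On a text for $L$, eventually $\mathrm{pat}(D)=\mathrm{pat}(L)$. From then on $C_{\rm pat}(D)\supseteq L$, with equality if $L$ is a pattern language.

If $L\in\mathrm{DL}_d$, then eventually $C_d(D)=L$, and the learner stays with this conjecture.

Let $L=L(\pi)$. If $C_d(D)\not\subseteq L$ at some stage, then the offending word stays in $C_d(D)$. So the learner eventually stays with $C_{\rm pat}(D)=L$. Otherwise $\pi$ is compatible, by the claim. Then $C_d(D)=L$ from some stage on, by Lemma 6(iii), and the learner stays with this conjecture. ∎

## 7 Conclusion and Outlook

Over finite alphabets with at least two letters, the two main examples of [KK10] can be merged for patterns with up to three occurrences of each variable, and not for four. For terminal-free patterns and the $0$-reversible languages, the question is exactly whether a group law has a finite free group on the alphabet. For arbitrary patterns and the same class, it is undecidable.

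We make no claim of efficiency for the SEC of Theorem 15, and it would be useful to know how many examples it needs. We also do not know whether every pattern compatible with $\mathrm{REV}$ is compatible with every $\mathrm{DL}_d$, or whether compatibility is decidable for one-variable patterns. By Corollary 17, a decision procedure for the latter would tell which free Burnside groups of rank $q$ are finite.
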